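# Reversible realization of hidden Markov models: a threshold theorem and undecidability at the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a given stationary hidden Markov model has the same complete output process as a model whose hidden chain satisfies detailed balance. Two linear conditions are necessary. To each non-i.i.d. process satisfying them we attach a threshold $\theta^*$, computable for rational models. If $\theta^*>1$, an exact finite reversible realization exists and can be constructed by linear programming. If $\theta^*<1$, there is none on any state space. The remaining case $\theta^*=1$ is a null set of parameters, and we prove that it is undecidable, even for models of one fixed order with all transition probabilities positive. Without positivity, the problem is also undecidable for binary outputs and for two-level signals in continuous time. Finally, the least entropy production of the finite models equivalent to a positive model need not be attained.

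*Keywords:* Structured nonnegative matrix factorization; Hidden Markov realization; Detailed balance; Undecidability; Entropy production

## 1. Introduction

The hidden Markov realization problem asks for a hidden Markov model (HMM) that produces given string probabilities [1,8]. Vanluyten, Willems and De Moor [16] treat strings of length two. The table of probabilities then factors as $P=VAV^\top$, where $V$ contains the output probabilities and $A$ is the joint distribution of two consecutive states. They observe that, for symmetric $P$, one may replace $A$ by $(A+A^\top)/2$. Symmetry of $A$ is detailed balance. For pairs, therefore, reversibility of the data can be built into the model without adding states.

For complete processes, this passage from external to internal reversibility has been studied for linear models [2,18]. For HMMs, it is the question whether a partially observed system could be at equilibrium. Equivalence of models is described in [5,9], and necessary conditions for equilibrium are known, such as complete monotonicity of waiting time densities [15]. In [4,14], entropy production is minimized over models that agree with the observations. Aznagulov [3] studies attainment at a fixed order and asks whether the optimal order saturates. With the order prescribed, equivalence questions reduce to real algebra and are decidable [19]. Here the order of the unknown model is unrestricted.

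In this paper, we prove a finite realization theorem and show that its exceptional case cannot be removed. After two linear tests, the process is placed on a ray that starts at an independent process. Below a threshold on this ray there are exact finite reversible realizations, whose order grows at most polynomially in the inverse distance to the threshold. Above it there are no reversible realizations at all. At the threshold, the existence of a finite one is undecidable, even if the given model has only positive transition probabilities. Thus the difficulty persists when no string is forbidden and the chain forgets its past geometrically. Earlier undecidability results for stationary marginals use tilings in two or more dimensions [7,17].

Several tools are classical. The Gram construction is the usual one for reflection positive functions, see [6]. Exchangeable pairs with linear regression come from Stein's method [13]. We also use the simulation of machines by piecewise affine maps [10], parity masking, and the integer programming description of a union of polytopes.

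Section 2 reviews the linear conditions. Section 3 gives a criterion for reversible realization, and Section 4 proves the threshold theorem. Sections 5 and 6 prove undecidability. In Sections 7 and 8, we apply the construction to two-level signals and to entropy production.

We write $\mathbb Y$ for the finite output alphabet, $\mathscr P(w)$ for the probability of a string $w$, and $\bar w$ for the reversed string. Symbols of probability zero are discarded. The all-ones vector is $e$. A random pair $(u,u')$ is *exchangeable* if it has the law of $(u',u)$.

## 2. Symmetric quasi-realization

A *realization* of a stationary process is a stationary Markov chain on a standard Borel space, with outputs drawn independently given the states, that produces the process. Let $\pi$ be its state distribution and $A$ the law of two consecutive states. The realization is *reversible* if $A$ is symmetric. Adjoining the output to the state preserves reversibility, finiteness and countability. We may therefore assume that the output is a function of the state.

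**Problem 1.** Given a finite stationary HMM with rational parameters, decide whether its output has a finite reversible realization, and construct one if it does.

Let $T$ be the transition operator on $L^2(\pi)$, and $E_y$ multiplication by the indicator of output $y$. For $w=w_1\cdots w_k$, put
$$f_w=E_{w_1}TE_{w_2}\cdots TE_{w_k}\mathbf 1. \tag{1}$$
This is the probability of $w$ as a function of the initial state. In a reversible realization $T$ is self-adjoint, so
$$\langle f_{yv},f_{yw}\rangle=\mathscr P(\bar vyw),\qquad \langle f_v,Tf_w\rangle=\mathscr P(\bar vw). \tag{2}$$
Hence the process is *time-reversible*, that is, $\mathscr P(w)=\mathscr P(\bar w)$. It is also *reflection positive*: for each $y$, the matrix $(\mathscr P(\bar vyw))_{v,w}$ is positive semidefinite.

A *symmetric system* consists of a Euclidean space $H=\bigoplus_yH_y$ with orthogonal projections $E_y$, a unit vector $\mathbf 1$, and a self-adjoint $M$ with $M\mathbf 1=\mathbf 1$. Define $f_w$ by (1), with $M$ in place of $T$. The system *represents* the function $\mathscr P(w)=\langle\mathbf 1,f_w\rangle$, and is *minimal* if the $f_w$ span $H$.

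**Proposition 1.** *The output of a finite stationary HMM is represented by a minimal symmetric system if and only if it is time-reversible and reflection positive. For rational models, these conditions are decidable and the system is computable.*

**Proof.** Necessity follows as in (2). Conversely, let $H_y$ be spanned by vectors $f_{yw}$ with the Gram matrix in (2). Its rank is at most the order of the model. Put $\mathbf 1=\sum_yf_y$ and $Mf_w=\sum_yf_{yw}$. Then
$$\langle f_v,Mf_w\rangle=\mathscr P(\bar vw)=\mathscr P(\bar wv)=\langle Mf_v,f_w\rangle,$$
so $M$ is well defined and self-adjoint. Consistency of the probabilities gives $\sum_zf_{yz}=f_y$, whence $M\mathbf 1=\mathbf 1$. Also $\langle\mathbf 1,f_w\rangle=\mathscr P(w)$.

Time-reversibility is the equivalence of the model with its reversal, which is decidable. Strings $w$ of length at most the order suffice to span $H_y$, see [12]. The rest is finite linear algebra. □

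## 3. Reversible realization

A *regression pair* for a symmetric system is an exchangeable pair $(u,u')$ with values in $\bigcup_yH_y$ such that
$$\langle u,\mathbf 1\rangle=1,\qquad \mathbb E\,uu^\top=I,\qquad \mathbb E[u'\mid u]=Mu. \tag{3}$$
Suppose that the pair has finitely many values, the columns of $V$, and joint distribution $A$. With $D=\operatorname{diag}(Ae)$, the last two conditions read $VDV^\top=I$ and $VA=MVD$. In particular $M=VAV^\top$ with $A=A^\top\ge0$, although $V$ need not be nonnegative in these coordinates.

**Theorem 1.** *The function represented by a minimal symmetric system has a reversible realization if and only if the system has a regression pair. Finite realizations correspond to pairs with finitely many values. Every regression pair satisfies $0\le\langle f_w,u\rangle\le1$ almost surely, for every $w$.*

**Proof.** Take a reversible realization. By (2), sending each vector $f_w$ to the corresponding function defines an isometry $J:H\to L^2(\pi)$ with
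$$J\mathbf 1=1,\qquad JE_y=E_yJ,\qquad JM=TJ. \tag{4}$$
Define $u(s)$ by $(Jf)(s)=\langle f,u(s)\rangle$. The values of $u$ at two consecutive states form a regression pair.

Conversely, a regression pair defines a reversible chain with state $u$. Let its output be $y$ when $u\in H_y$. The map $Jf=\langle f,\cdot\rangle$ satisfies (4), so $\langle f_w,u\rangle$ is the conditional probability of $w$. Its mean is $\mathscr P(w)$, because $\mathbb Eu=\mathbb E[uu^\top]\mathbf 1=\mathbf 1$. □

**Lemma 1.** *A limit, in finite-dimensional distributions, of processes with reversible realizations has a reversible realization.*

**Proof.** In each realization, map a state $s$ to $\Phi=(f_w(s))_w$, a point of a compact product of intervals. Two consecutive states give an exchangeable pair $(\Phi,\Phi')$. The vector $(\Phi_y)_{y\in\mathbb Y}$ is a coordinate vector, and
$$\mathbb E\big[\psi(\Phi)(\Phi_{yw}-\Phi_y\Phi'_w)\big]=0$$
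for all continuous $\psi$. These properties pass to a weak subsequential limit. The limit defines a reversible chain with output $y$ when $\Phi_y=1$. By induction on the length, $\Phi_w$ is its conditional probability of $w$. Finally, $\mathbb E\Phi_w$ is the limiting string probability. □

## 4. Finite reversible realization

Fix a minimal symmetric system of a process, and put $\rho=\max_y\dim H_y-1$. For $\theta>0$, define
$$M_\theta=\theta M+(1-\theta)\mathbf 1\mathbf 1^\top,$$
and let $\mathscr P_\theta$ be the function it represents. For $\theta\le1$, this is the process obtained by restarting with an independent copy, with probability $1-\theta$ at each step. For $\theta>1$ it is an extrapolation and may take negative values.

A subspace containing $\mathbf 1$ is invariant under $M_\theta$ exactly when it is invariant under $M$. So all these systems are minimal. They have the same one-symbol probabilities, and $(M_\theta)_{\theta'}=M_{\theta\theta'}$.

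Rounding a regression pair to a finite set destroys the equalities (3). The next lemma restores them exactly, at the price of a small restart probability. It applies to every system on the ray.

**Lemma 2.** *For $0<\eta<1$ there is a linear program with $O(\eta^{-2\rho})$ variables such that:*

*(i) if $M$ has a regression pair, the program is feasible;*

*(ii) every feasible point yields a regression pair for $M_{1-\eta}$ with $O(\eta^{-\rho})$ values.*

*The constants depend only on the system. The construction is effective when the data are algebraic.*

**Proof.** Choose a basis among the $f_w$. By Theorem 1, it gives a radius $R$ with $|u|\le R$ for every regression pair. Take a $\delta$-net of each set
$$\{u\in H_y:\langle u,\mathbf 1\rangle=1,\ |u|\le R\}.$$
Together the nets have $O(\delta^{-\rho})$ points.

The unknown of the program is the law of an exchangeable pair $(\hat u,\hat u')$ on these points. Require $\Pr(\hat u\in H_y)=\mathscr P(y)$. Require also that all coordinates of
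$$\mathbb E\,\hat u\hat u^\top-I\qquad\text{and}\qquad \mathbb E[\hat u'\mid\hat u]-M\hat u$$
have absolute value at most $C\delta$. After multiplication by the probability of the conditioning point, the constraints are linear. Rounding both members of a regression pair gives a feasible point with $C=2R+1+\|M\|$. This proves (i).

Now take any feasible point, with $\delta$ small. Choose an orthonormal basis of each $H_y$ that begins with $E_y\mathbf 1/\sqrt{\mathscr P(y)}$. As random variables, the coordinates of $\hat u$ have Gram matrix $I+O(\delta)$. Different blocks have disjoint supports, and the first coordinate in each block already has norm one. Gram–Schmidt orthonormalization within the blocks therefore gives a vector $u=(I+O(\delta))\hat u$ in $\bigcup_yH_y$ that satisfies the first two conditions in (3).

Let $A$ be the law of the transformed pair and $\pi$ its marginal. Put
$$r(u)=Mu-\mathbb E[u'\mid u],\qquad S=\mathbb E[u\,r(u)^\top].$$
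Then $r=O(\delta)$ uniformly and $\langle r(u),\mathbf 1\rangle=0$. The matrix $S=M-\mathbb E[uu'^\top]$ is symmetric. Hence
$$k(u,u')=\langle r(u),u'\rangle+\langle u,r(u')\rangle-\langle u,Su'\rangle$$
is a symmetric function of size $O(\delta)$, and
$$\sum_{u'}k(u,u')\,u'\,\pi(u')=r(u)+Su-Su=r(u).$$
Taking the inner product with $\mathbf 1$ gives $\sum_{u'}k(u,u')\pi(u')=0$.

Choose $\delta$ to be a small constant times $\eta$, so that $|k|\le\eta$. Then
$$A^\sharp(u,u')=(1-\eta)A(u,u')+\big(\eta+(1-\eta)k(u,u')\big)\pi(u)\pi(u')$$
is nonnegative and symmetric, with marginal $\pi$. Under this law, the conditional mean of $u'$ is
$$(1-\eta)(Mu-r(u))+\eta\mathbf 1+(1-\eta)r(u)=M_{1-\eta}u.$$
This proves (ii). □

An i.i.d. process has a one-state realization, so we exclude that case.

**Theorem 2.** *Let a non-i.i.d. process be represented by a minimal symmetric system. There is a number $\theta^*\in(0,\infty)$ such that:*

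*(a) for $0<\theta<\theta^*$, $\mathscr P_\theta$ has a reversible realization with $O((\theta^*-\theta)^{-\rho})$ states, the constant depending on the system;*

*(b) $\mathscr P_{\theta^*}$ has a reversible realization, possibly infinite;*

*(c) for $\theta>\theta^*$, $\mathscr P_\theta$ has no reversible realization.*

*For rational HMMs, $\theta^*$ is computable to any accuracy, and one algorithm solves Problem 1 on all inputs except those with $\theta^*=1$.*

**Proof.** Let $\Theta$ be the set of $\theta>0$ for which $M_\theta$ has a regression pair.

We first show that $\Theta$ is nonempty. Draw $y$ with probability $\mathscr P(y)$. In the basis of $H_y$ used above, let $u$ have coordinates $\mathscr P(y)^{-1/2}(1,\pm1,\ldots,\pm1)$, with independent fair signs. The first two conditions in (3) hold. For small $\theta$, the function
$$\langle u,M_\theta u'\rangle=1+\theta\langle u,(M-\mathbf 1\mathbf 1^\top)u'\rangle$$
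is positive. Used as a density against the product law, it defines a regression pair for $M_\theta$.

The set $\Theta$ is bounded, because (3) implies $\|M_\theta\|\le1$, while $M\ne\mathbf 1\mathbf 1^\top$. Mixing the law of a pair with the product of its marginals shows that $\Theta$ is an interval starting at zero. By Lemma 1 and Theorem 1, it contains its supremum $\theta^*$. This proves (b) and (c). For (a), apply Lemma 2 to $M_{\theta^*}$ with $\eta=1-\theta/\theta^*$.

For rational $\theta$ and $\eta$, Lemma 2 certifies either $\theta^*<\theta$ or $\theta^*\ge(1-\eta)\theta$. These tests approximate $\theta^*$ to any accuracy.

To solve Problem 1, first apply Proposition 1. Then run the program for $\eta=1/2,1/3,\ldots$, at both $\theta=1$ and $\theta=1/(1-\eta)$. Infeasibility of the first excludes every reversible realization. Feasibility of the second constructs a finite one. The first event eventually occurs if $\theta^*<1$, and the second if $\theta^*>1$. □

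For fixed $H_y$ and $\mathbf 1$, every ray of matrices from $\mathbf 1\mathbf 1^\top$ contains at most one exceptional point. The threshold is measurable, since by Lemma 1 its upper level sets are closed among minimal systems. The exceptional minimal systems therefore form a Lebesgue null set.

## 5. Computation with exchangeable pairs

Fix disjoint, recursively enumerable, undecidable sets $S_+,S_-\subset\mathbb N$. Some integers lie in neither, as otherwise both sets would be decidable. There is a counter machine that accepts input $n$ exactly when $n\in S_+$, rejects exactly when $n\in S_-$, and otherwise runs forever [11]. An extra counter, incremented before each instruction, prevents configurations from repeating before termination. We let an accepting configuration be its own successor. A rejecting configuration has no successor.

Encode a configuration as $(q,2^{-n_1},\ldots,2^{-n_{\ell-1}})\in[0,1]^\ell$, where control states $q$ are distinct rationals. Incrementing halves a coordinate and decrementing doubles it. A zero test distinguishes the value $1$ from the interval $[0,1/2]$. Thus there is a finite union $\mathcal R$ of rational polytopes in $[0,1]^{2\ell}$ that relates an encoded configuration precisely to its successor. Let $\xi_0,\xi_1,\ldots$ be the computation on input $n$.

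For $v=(c,t,r^+,r^-)\in\{\pm1\}^2\times[-1,1]^{2\ell}$, let $\xi(v)$ be the entrywise absolute value of $r^+$ if $t=1$, and of $r^-$ otherwise. Let $\Omega_n$ consist of the pairs $(v,v')$ such that
$$(\xi(v),\xi(v'))\in\mathcal R\quad\text{if }c'=ct,\qquad \xi(v')=\xi_0\quad\text{if }c'=-ct.$$
This is a union of rational polytopes. The numbers of polytopes and of defining inequalities are independent of $n$.

**Lemma 3.** *(i) Suppose that $(v,v')\in\Omega_n$ almost surely, that $v$ and $v'$ have the same law, and that $\mathbb E[v'\mid v]=0$. Then $n\notin S_-$. If $v$ has finitely many values, then $n\in S_+$.*

*(ii) If $n\notin S_-$, such a pair exists with countably many values, and with*
$$\mathbb E[v\mid v']=0,\qquad \mathbb E\,vv^\top=\Sigma_0:=\operatorname{diag}(1,1,\tfrac12,\ldots,\tfrac12).$$
*If $n\in S_+$, finitely many values suffice.*

**Proof.** (i) Given $v$, each value of $c'$ has probability $1/2$. So $\xi(v')$, and hence $\xi(v)$, equals $\xi_0$ with positive probability. If $\xi_k$ has positive probability, then it has a successor, which also has positive probability. The computation therefore never rejects. If it does not accept, it visits infinitely many configurations.

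(ii) Let $\Pr(L=k)=2^{-k-1}$ for $k\ge0$, and let $c,t,\kappa$ be fair signs, all four variables being independent. Put $L'=L+1$ if $\kappa=1$ and $L'=0$ otherwise. Then $L'$ has the law of $L$.

In the block of $v$ selected by $t$, place $\xi_L$ with independent fair signs on its coordinates. Fill the other block with independent symmetric variables in $\{0,\pm1\}$, the $i$th having second moment $1-\mathbb E(\xi_L)_i^2$. This gives covariance $\Sigma_0$.

Construct $v'$ from $L'$ in the same way with fresh randomness, except that $c'=\kappa ct$. The sign $c'$ is fair and independent of $L'$, so the marginals agree. The pair lies in $\Omega_n$. The fresh signs and $\kappa$ give $\mathbb E[v'\mid v]=0$. The signs on $r^\pm$ are independent of $v'$, and $(c,t,v')$ has the law of $(-c,-t,v')$. Hence $\mathbb E[v\mid v']=0$. □

The moments in (ii) do not depend on the computation. We next make the pair exchangeable and the constraint convex.

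**Lemma 4.** *There are rational matrices $\Sigma\succ0$ and $B$, with $B\Sigma$ symmetric and the eigenvalues of $B$ in $\{0,\pm\frac12\}$, and an integer $d$, with the following property. From $n$ one can compute rational affine functions $g_j(z)=\gamma_j+\alpha_j^\top z$, $j=1,\ldots,d$, which span all affine functions and satisfy*
$$\sum_jg_j=1,\qquad \gamma_j>0,\qquad \alpha_j^\top\Sigma\alpha_j\le\tfrac23\gamma_j^2. \tag{5}$$
*An exchangeable pair with*
$$g_j(z)\ge0\ \text{ for all }j,\qquad \mathbb Ez=0,\qquad \mathbb E\,zz^\top=\Sigma,\qquad \mathbb E[z'\mid z]=Bz \tag{6}$$
*exists if and only if $n\notin S_-$, and may then be taken countable. It may be taken finite if and only if $n\in S_+$.*

**Proof.** *Step 1: exchangeability.* Encode a phase $\phi\in\mathbb Z_3$ and a pair $(v,v')$ as
$$x=(\chi,p_0,q_0,p_1,q_1,p_2,q_2).$$
Here $\chi$ is $(1,0)$, $(0,1)$ or $(-1,-1)$ according to the phase, $(p_\phi,q_\phi)=(v,v')$, and the other blocks vanish. Let $Z$ be the set of encodings with $(v,v')\in\Omega_n$. Let $\Sigma_1$ be block diagonal, consisting of the covariance of a uniform $\chi$ and six blocks $\Sigma_0/3$. Consider exchangeable pairs in $Z$ with mean zero, covariance $\Sigma_1$, and
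$$\mathbb E[\chi'\mid x]=-\tfrac12\chi,\qquad \mathbb E[p'_\phi\mid x]=\tfrac12q_{\phi-1},\qquad \mathbb E[q'_\phi\mid x]=\tfrac12p_{\phi+1}. \tag{7}$$
Write (7) as $\mathbb E[x'\mid x]=B_1x$.

Extend a pair from Lemma 3(ii) to a stationary Markov chain $v(t)$. Choose $\phi$ uniformly, and take the encodings of $(\phi,v(0),v(1))$ and $(\phi+1,v(1),v(2))$ in random order. This pair has all the required properties.

Conversely, take a pair with these properties. By the first equation in (7), the phase increases or decreases with conditional probability $1/2$ each. Let $G_\phi$ be the event that the two phases are $\phi$ and $\phi+1$. Then
$$\mathbb E\big[|q_\phi-p'_{\phi+1}|^2;G_\phi\big]=\tfrac12\mathbb E|q_\phi|^2+\tfrac12\mathbb E|p_{\phi+1}|^2-2\mathbb E\langle q_\phi,p'_{\phi+1}\rangle=0.$$
Condition on an increase of phase. This changes neither the law of $x$ nor that of $x'$. By the last identity, they carry pairs $(v,v')$ and $(v',v'')$, and these have the same law. Since $p_{\phi+2}=0$ in phase $\phi$, the third equation in (7) gives $\mathbb E[v''\mid v']=0$. Lemma 3(i) applies.

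*Step 2: convexity.* Write $Z$ as a union of $4^m$ polytopes $Z_i$, with $m\ge1$ and repetitions allowed. Include the bounds $|x_k|\le1$ among their inequalities. Introduce $\nu=6m$ signs $b$, divided into triples. The products of the triples specify an index $i(b)$. The uniform law on each fibre of $i$ has mean zero and covariance $I$.

Put $z=(b,x)$, $\Sigma=I\oplus\Sigma_1$ and $B=0\oplus B_1$. Impose, with all choices of signs,
$$4\pm3b_{2k-1}\pm b_{2k}\ge0,\qquad 4\pm b_{2k-1}\pm3b_{2k}\ge0,\qquad k=1,\ldots,\nu/2. \tag{8}$$
For each $\hat b\in\{\pm1\}^\nu$ and each inequality $l(x)\ge0$ of $Z_{i(\hat b)}$, impose
$$l(x)+\Lambda(\nu-\hat b^\top b)\ge0. \tag{9}$$
Choose $\Lambda$ so large that $l+2\Lambda\ge0$ on the cube $|x_k|\le1$. The ratio $\alpha^\top\Sigma\alpha/\gamma^2$ is $10/16$ in (8), and tends to $1/\nu$ in (9) as $\Lambda\to\infty$. So we can make it at most $2/3$.

Add the function $C$ minus the sum of all these functions. For large $C$, it satisfies the same ratio bound and is positive whenever all $|z_k|\le1$. Divide all functions by $C$. They now satisfy (5) and span the affine functions.

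Given a pair from Step 1, assign to each value of $x$ a polytope containing it. Draw $b$ and $b'$ from the corresponding fibres, independently given $(x,x')$. Then (6) holds.

Conversely, (8) confines $(b_{2k-1},b_{2k})$ to the octagon with vertices $(\pm1,\pm1)$, $(\pm\frac43,0)$ and $(0,\pm\frac43)$. There the squared norm is at most $2$, with equality only at $(\pm1,\pm1)$. Its expectation under (6) is $2$. So $b$ is almost surely a sign vector, and (9) gives $x\in Z_{i(b)}$. Step 1 applies. □

The octagon replaces the usual bounds $1\pm b_k\ge0$, for which the ratio in (5) would be $1$. The margin is what will allow a strictly positive model.

## 6. Undecidability at the threshold

Take a finite graph $\Gamma$ with positive rational edge weights and an output symbol at each vertex. It has distinct vertices $o_1,\ldots,o_d$, called *gates*. Every component contains a gate, and no gate has output $0$. Give $o_j$ an extra weight $\gamma_j$, and let $\omega(o)$ be the total weight at a vertex $o$.

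We consider chains whose states are the vertices of $\Gamma$ together with *inner states*. Each inner state has output $0$ and a label $z$ in the polytope $K=\{z:g_j(z)\ge0\text{ for all }j\}$. Such a chain is *admissible* if it moves as follows.

- From an inner state labelled $z$, it moves to $o_j$ with probability $g_j(z)/2$. Otherwise it moves to an inner state whose label has mean $Bz$.
- From a vertex, it chooses an edge or the extra weight in proportion to the weights. The extra weight at $o_j$ leads to an inner state whose label has mean $\zeta_j=\Sigma\alpha_j/\gamma_j$.

**Lemma 5.** *All stationary admissible chains have the same output process, which is represented by a symmetric system. One can compute a finite irreducible rational admissible chain, with a number of inner states independent of $n$, in which all transitions among inner states, and between inner states and gates, are positive. Every solution of (6) gives a reversible admissible chain whose inner states are its values.*

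**Proof.** Use the norm $\|z\|^2=z^\top\Sigma^{-1}z$. By (5), $\|\zeta_j\|<0.9$ and every $g_j$ is positive on the unit ball. Also $\|Bz\|\le\|z\|/2$. Fix a rational polytope $K_0$ between the balls of radii $0.9$ and $1$, and use its vertices as inner states. The points $\zeta_j$, and $Bz$ for $z\in K_0$, are interior to $K_0$. They are therefore strictly positive convex combinations of the vertices. This gives the finite chain.

Let $\mathcal F$ be the space of functions that are affine in the label on inner states and arbitrary on $\Gamma$. Every admissible transition operator acts on $\mathcal F$ as the same linear map $M$. For affine $f,f'$, let $[f,f']$ be the mean of $ff'$ under any law with mean zero and covariance $\Sigma$. Equip $\mathcal F$ with the inner product
$$2[f,f']+\sum_{o\in\Gamma}\omega(o)f(o)f'(o), \tag{10}$$
normalized so that $\mathbf 1$ has norm one. Then $M$ is self-adjoint, because $B\Sigma$ is symmetric and $[g_j,f]=\gamma_jf(\zeta_j)$.

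The space $\mathcal F$ embeds in the functions on the finite irreducible chain. So the fixed vectors of $M$ are the constants, and $\mathcal F=\mathbb R\mathbf 1\oplus\operatorname{range}(M-I)$. Every stationary admissible chain therefore integrates $f\in\mathcal F$ to $\langle\mathbf 1,f\rangle$. In particular, its string probabilities are $\langle\mathbf 1,f_w\rangle$.

Finally, let a solution of (6) have marginal $\mu$. Use its joint law as the edge measure between inner states, and $g_j\mu$ as the edge measure between inner states and $o_j$. With the weights of $\Gamma$, these define a reversible admissible random walk. □

Let $F_j\in\mathcal F$ equal $g_j$ on inner states and zero on $\Gamma$. These functions span the *inner functions*, those that vanish on $\Gamma$. As no gate has output $0$,
$$E_0Mf=\tfrac12\,f\circ B\qquad\text{for every inner function }f. \tag{11}$$

**Lemma 6.** *Suppose that each $F_j$ is a positive multiple of some $f_w$. Then every reversible realization of the process in Lemma 5 yields a solution of (6), which is finite if the realization is finite.*

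**Proof.** Let $J$ be the isometry (4) on the span of the $f_w$. Then $JF_j\ge0$. Put $h=\sum_jJF_j$. For inner $f$, the function $Jf$ vanishes where $h=0$, and $h$ vanishes where the output is not $0$. By (11), on $\{h>0\}$ we have
$$TJf=\tfrac12J(f\circ B),\qquad Th=\tfrac12h. \tag{12}$$

If $h(s)>0$, then $f\mapsto Jf(s)/h(s)$ is a linear functional on affine functions that sends $1$ to $1$. It is evaluation at some point $z(s)$, and $g_j(z(s))\ge0$.

Draw $(s,s')$ from the symmetric law proportional to $h(s)h(s')A(ds,ds')$. By (12), its marginal is proportional to $h^2\pi$. Since $J$ is an isometry, $\mathbb E[f(z)f'(z)]=[f,f']$, which gives the mean and covariance in (6). Finally,
$$\mathbb E[f(z(s'))\mid s]=\frac{TJf(s)}{Th(s)}=f(Bz(s)).\qquad\square$$

**Theorem 3.** *There is a computable sequence of stationary rational HMMs $\mathcal M_n$, with fixed order and alphabet and with all transition probabilities positive, whose outputs are time-reversible and reflection positive and satisfy the following.*

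*(a) If $n\in S_+$, then $\theta^*=1$ and there is a finite reversible realization.*

*(b) If $n\in S_-$, there is no reversible realization on any state space.*

*(c) Otherwise, $\theta^*=1$ and there is a countable reversible realization but no finite one.*

*There is also such a sequence with binary output, if positivity is replaced by irreducibility and the requirement that every transition can be made in both directions.*

**Proof.** For the positive models, let $\Gamma$ be the complete graph with loops on the gates, with unit weights, and give $o_j$ output $j$. The finite chain of Lemma 5 has only positive transition probabilities, and $F_j=2f_{0j}$.

For the binary models, let $\Gamma$ consist of $d$ disjoint paths with unit weights. The $j$th path begins at $o_j$, and its outputs spell
$$w_j=1^{2j+2}\,0^{2(d+1-j)}\,110.$$
We claim that a walk with output $0w_j$ starts at an inner state and runs straight along path $j$.

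A visit to a constant-output segment of a path that enters and leaves at the same end has odd length. A visit of even length must therefore cross the segment. So the final run $11$ crosses the two-vertex segment of some path $i$. It cannot come from the terminal vertex, because the preceding run has at least two zeros. Reading backwards, the preceding two runs cross the zero segment and the first segment of path $i$, and the walk starts at an inner state. Comparing lengths gives $i\ge j$ and $i\le j$, and leaves no room for backtracking. This proves the claim. Hence $F_j$ is a positive multiple of $f_{0w_j}$.

In both cases, Lemmas 4–6 give all assertions about realizations. They also give $\theta^*\ge1$ for $n\notin S_-$. If $\theta^*>1$, mixing a pair for $M_{\theta^*}$ with the product law would give a reversible realization with $A\ge\eta\,\pi\otimes\pi$ for some $\eta>0$. The pair of Lemma 6 would then keep its phase with positive probability. This contradicts the first equation in (7). □

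**Corollary 1.** *For each of the two classes in Theorem 3, with a suitable fixed order, Problem 1 is undecidable even under the promise $\theta^*=1$. No computable function of the input bounds the least order of a finite reversible realization when one exists. Without the promise, existence of a reversible realization on an arbitrary state space is also undecidable.*

**Proof.** The construction works for any disjoint recursively enumerable sets. Taking $S_-$ empty and $S_+$ undecidable gives the first assertion. For a prescribed number of values, (3) is a finite semialgebraic condition, decidable by Tarski's theorem. A computable order bound would thus decide $S_+$. For the last assertion, take $S_-$ undecidable. □

## 7. Application to two-level signals

A single ion channel is commonly modelled by a finite continuous-time Markov chain, of which only the class of the state, open or closed, is observed [5,9]. In continuous time the parity argument above is unavailable. We use decay rates instead.

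**Theorem 4.** *There is a computable sequence of irreducible continuous-time chains of fixed order, with rational rates, transitions in both directions, and two output classes, such that the stationary output of the $n$th chain is that of a finite continuous-time chain with detailed balance if and only if $n\in S_+$.*

**Proof.** Replace each $g_j$ by two copies of $g_j/2$, and keep the notation $d$ for their number. Let $\Gamma$ be the path $a_0,c_0,a_1,c_1,\ldots,a_d,c_d$, with $o_j$ attached to $c_j$ and unit weights. The $c_j$ have output $0$, and the other vertices have output $1$. Let an admissible chain make its moves at rate
$$\lambda(a_0)=\tfrac13,\qquad \lambda(o_j)=\tfrac12,\qquad \lambda(c_j)=\tfrac1{j+3},\qquad \lambda=1\text{ elsewhere}.$$

The generator acts on $\mathcal F$ as $G=\lambda(M-I)$. It is self-adjoint after the weights in (10) are divided by $\lambda$, and its kernel consists of the constants. As in Lemma 5, all stationary admissible chains have the output probabilities
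$$\langle\mathbf 1,E_{y_0}e^{t_1G}E_{y_1}\cdots e^{t_kG}E_{y_k}\mathbf 1\rangle. \tag{13}$$
That lemma supplies the given model, and a finite reversible one if $n\in S_+$.

Conversely, let a finite reversible generator $\widetilde G$ produce (13). Differentiation at zero shows that the numbers $\langle\mathbf 1,W\mathbf 1\rangle$ agree in the two models, for all products $W$ of generators and projections. Self-adjointness then gives an intertwining isometry $J$ on the span of the vectors $W\mathbf 1$.

Call $f$ in this span *positive* if $Jf\ge0$. Positivity is preserved by $E_y$, by $E_yGE_{1-y}$, by $\exp(tE_yGE_y)$ for $t\ge0$, and by limits. Thus the most slowly decaying spectral component of a positive function with output $y$ is positive. The indicator $1_o$ of a vertex decays at rate $\lambda(o)$. Inner functions decay at rate at least $1/2$, by (11).

The slowest component of $E_1\mathbf 1$ is $1_{a_0}$. Applying $E_0G$ gives a positive multiple of $1_{c_0}$. For $j<d$, the slowest component of $E_0GE_1G1_{c_j}$ is a positive multiple of $1_{c_{j+1}}$. For $j\ge1$, that of $E_1G1_{c_j}$ is a positive multiple of $1_{o_j}$. So the functions
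$$1_{c_j}\qquad\text{and}\qquad E_0G1_{o_j}=\tfrac12F_j+\kappa_j1_{c_j}$$
are positive, for certain constants $\kappa_j>0$.

For $i\ne j$, both are orthogonal to $1_{c_i}$. Their images are nonnegative, so they vanish on the support $N_i$ of $J1_{c_i}$. Hence $JF_j=0$ on $N_i$. Since $F_j$ also occurs under a second index, it vanishes on $N_j$ too. Outside $N_j$, the second function shows that $JF_j\ge0$. Thus $JF_j\ge0$ everywhere.

Now repeat the proof of Lemma 6 with $T=I+\widetilde G$. It gives (6) for a symmetric signed law on pairs of states. This law has a nonnegative marginal and can be negative only on the diagonal. Step 2 of Lemma 4 uses only the marginal, so $x\in Z$. By (7), the entries joining a state to states of its own phase have total mass zero, and contribute zero to the conditional mean of $x'$. Delete them. What remains is a finite probability law as in Step 1 of Lemma 4. Hence $n\in S_+$. □

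## 8. Application to least entropy production

We return to discrete time. The entropy production of a finite stationary model is the Kullback–Leibler divergence
$$\sigma=D(A\|A^\top)=\sum_{ij}A_{ij}\log\frac{A_{ij}}{A_{ji}}.$$
It vanishes exactly when the model is reversible. Let $\sigma_*$ be its infimum over all finite realizations of a process.

**Theorem 5.** *For the positive models of Theorem 3, $\sigma_*=0$ if and only if $n\notin S_-$. The value zero is attained if and only if $n\in S_+$. In particular, it is undecidable whether $\sigma_*=0$, and there are positive rational HMMs for which $\sigma_*$ is attained at no finite order.*

**Proof.** The assertion about attainment of zero is part of Theorem 3.

Suppose that $\sigma_*=0$. In a finite realization, replace $A$ by $\widetilde A=(A+A^\top)/2$, as in [16]; compare the reversible companion in [3]. The stationary distribution is unchanged, and convexity gives $D(A\|\widetilde A)\le\sigma/2$. By the chain rule and data processing, the divergence between the output laws of length $k$ is at most $(k-1)\sigma/2$. Lemma 1 now gives a reversible realization, so $n\notin S_-$.

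Suppose that $n\notin S_-$. In Lemma 3(ii), replace $\xi_L$ by $\xi_{\min(L,N)}$. The resulting pair has finitely many values and the same moments and conditional means. It lies in $\Omega_n$ except with probability at most $2^{-N}$. Carry out the construction of Lemma 4, taking $b=0$ whenever $x\notin Z$. This gives a finite pair, with marginal $\mu_N$, that satisfies (6) except that its covariance only tends to $\Sigma$. In particular, the mean $\zeta_j^N$ of the probability law $g_j\mu_N/\gamma_j$ tends to $\zeta_j$.

Fix $0<\varepsilon<1$. Use two groups of inner states: the values of this pair, with its transition law, and the inner states of $\mathcal M_n$, with their original transitions. On entry from $o_j$, choose the first group with probability $1-\varepsilon$, according to $g_j\mu_N/\gamma_j$. Otherwise enter the second group with mean label
$$\big(\zeta_j-(1-\varepsilon)\zeta_j^N\big)/\varepsilon .$$
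This point tends to $\zeta_j$. For large $N$, the entry probabilities within the second group can therefore be chosen within a factor two of those in $\mathcal M_n$. The chain is admissible, so it realizes the process exactly.

By Lemma 5, the gates have stationary masses $\omega(o_j)$, up to a fixed normalization. The masses in each group are uniquely determined by its inflow, since the chain leaves the group with probability $1/2$ at every step. In the first group they are $2(1-\varepsilon)\mu_N$. Hence all flows that avoid the second group satisfy detailed balance. Every flow that meets the second group lies between $\varepsilon/2$ and $2\varepsilon$ times the corresponding positive flow of $\mathcal M_n$. Therefore $\sigma=O(\varepsilon)$, and $\sigma_*=0$. □

The optimal order can thus fail to saturate. The example has infimum zero, and it does not settle the question for the continuous-time renewal family studied in [3].

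## 9. Conclusion

For pair probabilities, a reversible model is obtained by symmetrizing the middle factor of $VAV^\top$. For complete processes, the corresponding object is an exchangeable pair with linear regression. Rounding and exactly repairing such pairs solves the reversible realization problem outside one point on each ray. At that point the problem is undecidable, for positive models and for binary outputs. It is also undecidable for two-level signals in continuous time, and the least entropy production may be unattained.

The fixed orders in the undecidability results are very large. We have not determined the smallest such order, or whether undecidability persists when positivity and binary output are required together.

## References

[1] B.D.O. Anderson, The realization problem for hidden Markov models, Math. Control Signals Systems 12 (1999) 80–120.

[2] B.D.O. Anderson, T. Kailath, Forwards, backwards, and dynamically reversible Markovian models of second-order processes, IEEE Trans. Circuits Syst. 26 (1979) 956–965.

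[3] M. Aznagulov, Thermodynamic realizability of hidden Markov processes: attainment, observable certificates, an architecture-independent floor, and the price of architecture, arXiv:2609.14623, 2026.

[4] J. Ehrich, Tightest bound on hidden entropy production from partially observed dynamics, arXiv:2105.08803, 2021.

[5] D.R. Fredkin, J.A. Rice, On aggregated Markov processes, J. Appl. Probab. 23 (1986) 208–214.

[6] M. Freedman, L. Lovász, A. Schrijver, Reflection positivity, rank connectivity, and homomorphism of graphs, J. Amer. Math. Soc. 20 (2007) 37–51.

[7] S. Goldstein, T. Kuna, J.L. Lebowitz, E.R. Speer, Translation invariant extensions of finite volume measures, arXiv:1508.04448, 2015.

[8] A. Heller, On stochastic processes derived from Markov chains, Ann. Math. Statist. 36 (1965) 1286–1291.

[9] P. Kienker, Equivalence of aggregated Markov models of ion-channel gating, Proc. R. Soc. Lond. B 236 (1989) 269–309.

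[10] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994) 113–128.

[11] M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[12] A. Paz, Introduction to Probabilistic Automata, Academic Press, 1971.

[13] G. Reinert, A. Röllin, Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition, Ann. Probab. 37 (2009) 2150–2173.

[14] D.J. Skinner, J. Dunkel, Estimating entropy production from waiting time distributions, Phys. Rev. Lett. 127 (2021) 198101.

[15] Y. Tu, The nonequilibrium mechanism for ultrasensitivity in a biological switch: sensing by Maxwell's demons, Proc. Natl. Acad. Sci. USA 105 (2008) 11737–11741.

[16] B. Vanluyten, J.C. Willems, B. De Moor, Structured nonnegative matrix factorization with applications to hidden Markov realization and clustering, Linear Algebra Appl. 429 (2008) 1409–1424.

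[17] Z. Wang, M. Navascués, Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems, arXiv:1703.05640, 2017.

[18] J.C. Willems, Time reversibility in deterministic and stochastic dynamical systems, in: Recent Developments in Variable Structure Systems, Economics and Biology, Springer, 1978.

[19] M. Zubia, N. Jansen, On the computational complexity of hidden Markov model identification, arXiv:2610.09104, 2026.
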